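\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\bPsi}{\mathbf\Psi}
\newcommand{\bGam}{\mathbf\Gamma}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\s}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf On the Feasibility of System Level Synthesis Problems:\\ A PBH Test for Localizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System level synthesis scales to large networks when disturbances can be confined to a radius that does not grow with the network. This work characterizes when that is possible, under output feedback and communication delays, for bounded-degree networks with local actuators and sensors. For networks built from finitely many component types, with communication faster than the dynamics, the condition is a Popov--Belevitch--Hautus (PBH) test: no limit network has an unstable eigenvector, of arbitrary spatial growth, that is hidden from the actuators or from the sensors. The same eigenvalues decide when the finite impulse response (FIR) relaxation destroys feasibility. On $D$-dimensional grids of period $L>4D$ with nonzero couplings and generic self-loops, FIR designs need $D+1$ actuators per cell, while infinite-horizon designs can succeed with $D$ and never with fewer. When communication only matches the speed of the dynamics, the minimum for generic weights and $D\geq2$ jumps to $L^{D-1}$.
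\end{abstract}

\section{INTRODUCTION}

System level synthesis (SLS) turns distributed controller design into a convex problem over closed-loop maps \cite{wang2019,anderson2019}. Its scalability comes from a hard constraint: the effect of each disturbance must stay within $d$ hops of its source, where $d$ is independent of the size of the network. Most SLS methods also require the closed loop to have a finite impulse response (FIR).

Yu, Wang and Anderson \cite{yu2021} removed the FIR requirement for state feedback. Kjellqvist and Yu \cite{ky2022} added communication delays and built a localized output-feedback controller by separation. They assume that the constraints are feasible, and they motivate the infinite horizon by the larger class of plants that it should reach. This raises two questions. Which networks can be localized? Which of them can be localized only with an infinite horizon?

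Without locality, the PBH test \cite{hautus1969} answers both questions. With locality, one can test a given network, radius and horizon by solving linear equations \cite{wang2014}, and finite-horizon measures of constrained controllability are available \cite{conger2024}. A failed test does not say whether a larger radius or horizon would work for networks of every size. General results therefore assume sufficient conditions, such as enough actuation on the boundary of each localized region \cite{yu2021} or a uniform local deadbeat feedback \cite{zhou2026}. As noted in \cite{zhou2026}, stabilizability and spatial decay of the optimal response do not imply exact localizability.

The closest antecedents are rank criteria for systems over commutative rings \cite{hs1980,habets1996} and for constant-coefficient PDEs \cite{shankar2013}. Through the Floquet transform, such criteria address periodic networks without delay constraints. The count $D+1$ is also known for reachability of fully generic systems over polynomial rings in $D$ variables \cite{lee1982}. A general network has no such transform, and a grid with point actuators and prescribed couplings is not a generic polynomial system.

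\textbf{Contribution.} We consider networks with bounded degrees and subsystem dimensions, in which each actuator and sensor is attached to one subsystem.
(1) We prove that output-feedback SLS is feasible at a size-independent radius if and only if static rank tests pass at a bounded radius (Theorem~\ref{thm:general}). This holds at every communication speed that is at least the speed of the dynamics. It needs no symmetry, genericity or bound on graph growth.
(2) For networks built from finitely many component types, we eliminate the radius from the criterion (Theorem~\ref{thm:main}). What remains is a set $\Lambda$ of \emph{hidden modes}. If communication is faster than the dynamics, the infinite-horizon problem is feasible exactly when $\Lambda$ lies in the open unit disk, and the FIR problem exactly when $\Lambda\subseteq\{0\}$. Equal speeds bring exactly one more obstruction.
(3) We find the number of actuators and sensors needed on $D$-dimensional grids of period $L>4D$ (Theorems~\ref{thm:grid} and~\ref{thm:matched}). With faster communication, nonzero couplings and generic self-loops, the thresholds are $D$ and $D+1$ per cell, whatever the placement. With equal speeds, generic weights and $D\geq2$, the minimum is $L^{D-1}$.

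\textbf{Paper Structure.} Section~\ref{sec:prelim} states the problem. Section~\ref{sec:sf} develops the tests for state feedback, and Section~\ref{sec:of} combines them into the output-feedback characterization. Section~\ref{sec:grid} treats periodic grids. Section~\ref{sec:ex} gives examples.

\textbf{Notation.} Transfer matrices are bold, with $\mathbf G(z)=\sum_k z^{-k}G[k]$. The ball of radius $r$ around node $j$ is $\N_r(j)$, and $E_j$ is the $j$th block column of the identity. A block matrix has \emph{range} $r$ if its $(i,j)$ block vanishes whenever $\dist(i,j)>r$. Ranges add under multiplication. We write $\mathbb D$ for the open unit disk, $\C^*=\C\setminus\{0\}$, and $e_l$ for the $l$th unit vector of $\Z^D$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} is a connected undirected graph with real dynamics
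\begin{equation}\label{eq:dyn}
\begin{aligned}
x_i(t+1)&=\sum_{j\in\N_1(i)}A_{ij}x_j(t)+B_iu_i(t)+w_i(t),\\
y_i(t)&=C_ix_i(t)+v_i(t).
\end{aligned}
\end{equation}
Thus $A$ has range one, and $B$ and $C$ are block diagonal. A node may have no input or no output. The \emph{dual} network replaces $(A,B,C)$ by $(A^\top,C^\top,B^\top)$.

A \emph{family} $\F$ is a set of finite networks with a common bound on degrees and block dimensions. The family of duals is $\F^\top$. We say that $\F$ has a \emph{finite library} if the blocks $A_{ij},B_i,C_i$ take finitely many values over $\F$. This allows arbitrary bounded-degree graphs and arbitrary placements of the components.

\subsection{System Level Synthesis}

Put $P(z)=\bmat{zI-A&-B}$. A \emph{state-feedback response} is a real rational, strictly proper solution of
\begin{equation}\label{eq:sf}
P(z)\bPhi=I,\qquad \bPhi=\bmat{\bPhi_x\\ \bPhi_u}.
\end{equation}
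It is stable if its poles lie in $\mathbb D$, and FIR if it has no nonzero pole. We use two known results on output feedback.

\begin{theorem}[\cite{wang2019}]
Stable real rational matrices $\bPhi_{xx},\bPhi_{xy},\bPhi_{ux}$ (strictly proper) and $\bPhi_{uy}$ (proper) are the closed-loop maps from $(w,v)$ to $(x,u)$ of an internally stabilizing controller if and only if
\begin{equation}\label{eq:of}
\begin{aligned}
P(z)\bmat{\bPhi_{xx}&\bPhi_{xy}\\ \bPhi_{ux}&\bPhi_{uy}}&=\bmat{I&0},\\
\bmat{\bPhi_{xx}&\bPhi_{xy}\\ \bPhi_{ux}&\bPhi_{uy}}\bmat{zI-A\\-C}&=\bmat{I\\0}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{theorem}[\cite{wang2019,anderson2019,ky2022}]\label{thm:sep}
Let $(\bPhi_x,\bPhi_u)$ and $(\bPhi_w^\top,\bPhi_v^\top)$ be stable state-feedback responses of a network and its dual. Then
\begin{equation}\label{eq:sep}
\begin{aligned}
\bPhi_{xx}&=\bPhi_x+\bPhi_w-\bPhi_x(zI-A)\bPhi_w,\\
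\bPhi_{ux}&=\bPhi_u-\bPhi_u(zI-A)\bPhi_w,\\
\bPhi_{xy}&=\bPhi_v-\bPhi_x(zI-A)\bPhi_v,\\
\bPhi_{uy}&=-\bPhi_u(zI-A)\bPhi_v
\end{aligned}
\end{equation}
are stable, strictly proper, and satisfy \eqref{eq:of}.
\end{theorem}

\subsection{Localization and Delay Constraints}

Let information travel $c\geq1$ hops per sample. We say that $\mathbf G$ has \emph{offset} $h$ if $G[k]$ has range $c(k+h)$ for every $k$. Offsets add under multiplication.

\begin{definition}[Delayed localization]
Closed-loop maps belong to $\s(c,d)$ if they have range $d$, and $\bPhi_{xx},\bPhi_{ux},\bPhi_{xy},\bPhi_{uy}$ have offsets $-1,0,0,1$, respectively. A state-feedback response belongs to $\s(c,d)$ if it has range $d$, and $\bPhi_x,\bPhi_u$ have offsets $-1,0$.
\end{definition}

For state feedback, the offset of $\bPhi_x$ follows from that of $\bPhi_u$, and $\s(1,d)$ is the $d$-delayed localization constraint of \cite{ky2022} on an undirected graph. For output feedback, the offsets are those that \eqref{eq:sep} produces.\footnote{The problem statement in \cite{ky2022} gives $\bPhi_{uy}$ offset $0$. The extra hop is needed when $c=1$. Indeed, $\bPhi_{xx}=\mathbf R+\mathbf RB\bPhi_{uy}C\mathbf R$ with $\mathbf R=(zI-A)^{-1}$. With offset $0$, the kernel $\Phi_{xx}[k]$ would agree with $A^{k-1}$ at distance $k-1$, whatever the controller.}

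\subsection{The Feasibility Problem}

\begin{definition}[Localizability]
A family $\F$ is \emph{localizable at speed $c$} if there is a $d$ such that every member has a stable solution of \eqref{eq:of} in $\s(c,d)$. It is \emph{FIR-localizable at speed $c$} if this holds with FIR solutions.
\end{definition}

Localizability says that the infinite-horizon localized LQG problem is feasible with one radius for the whole family. We characterize this property. We do not compute the optimal cost.

\section{State-feedback Localizability}\label{sec:sf}

\subsection{A Local Rank Test}

For a node $j$, a radius $r\geq1$ and $\lambda\in\C$, the \emph{local test} asks for constant complex matrices $X,U$, supported on $\N_r(j)$, with
\begin{equation}\label{eq:test}
(\lambda I-A)X-BU=E_j.
\end{equation}
It involves only the model on $\N_{r+1}(j)$. Let $r_\F(\lambda)$ be the least radius at which it passes at every node of every member of $\F$, or $\infty$ if there is none.

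If the test fails, there is a row vector $\psi$ with $\psi_j\neq0$ such that $\psi P(\lambda)$ vanishes in the columns belonging to $\N_r(j)$. Every noise-free trajectory whose state and input stay in that ball then obeys
\[
\psi x(t)=\lambda^t\psi x(0).
\]
For $|\lambda|\geq1$, some disturbance at $j$ therefore cannot be both confined and attenuated, even by a nonlinear controller with global information.

The converse is less direct. Solutions of \eqref{eq:test} at different frequencies are unrelated, and a stable response at the same radius need not exist (Section~\ref{sec:sharp}). A bounded enlargement of the radius repairs this.

\begin{theorem}\label{thm:local}
Let $\Omega\subseteq\C^*$ be infinite and closed under conjugation.
\begin{enumerate}
\item[(a)] If every member of $\F$ has a state-feedback response of range $d\geq1$ with no pole at $\lambda$, then $r_\F(\lambda)\leq d$.
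\item[(b)] Suppose $r_\F(\lambda)\leq r$ for all $\lambda\in\Omega$, and let $\nu$ bound the number of states in a ball of radius $r+1$. Then every member has a state-feedback response of range $(\nu+1)r$ with no pole in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), evaluate \eqref{eq:sf} at $\lambda$. For (b), fix a member.

\emph{Step 1: a rational right inverse.} Let $P_j(z)$ consist of the columns of $P(z)$ belonging to $\N_r(j)$. It has at most $\nu$ nonzero rows. Let $\varrho\leq\nu$ be its rank over $\C(z)$. The minors of order $\varrho+1$ of $\bmat{P_j(z)&E_j}$ vanish on the infinite set $\Omega$, hence identically. So $E_j$ lies in the column span of $P_j$ over $\C(z)$. Cramer's rule gives a solution whose denominator has degree at most $\nu$ and whose numerators have degree at most $\nu-1$. Collecting these columns, we obtain $\bPsi$ of range $r$ with $P\bPsi=I$. Its finite poles have order at most $\nu$, and $z^{-\nu}\bPsi$ is strictly proper.

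\emph{Step 2: removing one pole.} For $\lambda\in\Omega$, collect the solutions of \eqref{eq:test} into matrices $X,U$ of range $r$. Then $(zI-A)X-BU=I-(\lambda-z)X$. It follows that
\[
\bPsi_\lambda=\bmat{X\\U}\sum_{k=0}^{\nu-1}(\lambda-z)^kX^k+(\lambda-z)^\nu\bPsi X^\nu
\]
satisfies $P\bPsi_\lambda=I$, has range $(\nu+1)r$, and has no pole at $\lambda$. Similarly,
\[
\bPsi_\infty=\bmat{I\\0}\sum_{k=1}^{\nu}z^{-k}A^{k-1}+z^{-\nu}\bPsi A^\nu
\]
is a strictly proper right inverse of range $\nu+r\leq(\nu+1)r$.

\emph{Step 3: patching.} Put $s=1/z$. For each $\lambda\in\Omega\cup\{\infty\}$, clearing denominators gives a scalar polynomial $f_\lambda(s)$ with $f_\lambda(1/\lambda)\neq0$ such that $f_\lambda\bPsi_\lambda$ has entries in $s\,\C[s]$. The greatest common divisor $g$ of all the $f_\lambda$ is a finite sum $\sum h_\lambda f_\lambda$ with $h_\lambda\in\C[s]$. It vanishes neither at $0$ nor at any $1/\lambda$ with $\lambda\in\Omega$. Hence
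\[
\bPhi=g^{-1}\sum h_\lambda f_\lambda\bPsi_\lambda
\]
is a strictly proper right inverse of $P$ with no pole in $\Omega$. The multipliers are scalar, so the range is unchanged. Averaging $\bPhi(z)$ with $\overline{\bPhi(\bar z)}$ makes it real.
\end{proof}

\subsection{Communication Delays}

If $c>1$, the controller can wait until information has overtaken the disturbance. If $c=1$, it must first cancel the leading edge of the disturbance.

Let $A^{(j)}$ keep the blocks $A_{il}$ with $\dist(j,i)=\dist(j,l)+1$ and set all others to zero. The \emph{front test} of depth $\tau$ at $j$ asks for $X,U$, supported on $\N_\tau(j)$, with
\begin{equation}\label{eq:front}
(I-A^{(j)})X-BU=E_j,\qquad U_j=0.
\end{equation}
Let $\tau_\F$ be the least depth at which it passes at every node of every member, or $\infty$.

\begin{theorem}\label{thm:delay}
Let a finite network have a state-feedback response $\bPhi$ of range $d_0\geq1$. Then it has a response in $\s(c,d)$, all of whose nonzero poles are poles of $\bPhi$, in each of these cases:
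\begin{enumerate}
\item[(a)] $c>1$ and $d=d_0+\lceil d_0/(c-1)\rceil$;
\item[(b)] $c=1$, the front test of depth $\tau$ passes at every node, and $d=(\tau+1)d_0$.
\end{enumerate}
Conversely, if there is a response in $\s(1,d)$, the front test of depth $d$ passes at every node.
\end{theorem}

\begin{proof}
Suppose $P\bGam=I-z^{-\theta}F$ with $\bGam$ strictly proper and FIR, and $F$ constant. For every $K\geq1$, telescoping shows that
\begin{equation}\label{eq:wait}
\bGam\sum_{l=0}^{K-1}z^{-l\theta}F^l+z^{-K\theta}\bPhi F^K
\end{equation}
is a response with no new nonzero poles.

For (a), take $\bGam=z^{-1}\bmat{I&0}^\top$, $\theta=1$, $F=A$ and $K=\lceil d_0/(c-1)\rceil$. The first term of \eqref{eq:wait} has offset $-1$ and range $K-1$. The second starts at time $K+1$ and has range $K+d_0\leq cK$, so it also has offset $-1$.

Now let $c=1$, and consider a trajectory
\[
\varphi_x[1]=E_j,\qquad \varphi_x[k+1]=A\varphi_x[k]+B\varphi_u[k],
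\]
with $\varphi_u[k]$ supported on $\N_k(j)$. Then $\varphi_x[k+1]$ is supported on $\N_k(j)$. Let $X^k$ and $U^k$ be the restrictions of $\varphi_x[k+1]$ and $\varphi_u[k]$ to the nodes at distance exactly $k$ from $j$. They satisfy
\[
X^0=E_j,\qquad X^k=A^{(j)}X^{k-1}+BU^k\quad(k\geq1),
\]
which is \eqref{eq:front} written one distance at a time. This proves the converse statement.

For (b), take a real solution of \eqref{eq:front} and apply $\varphi_u[k]=U^k$ for $k\leq\theta:=\tau+1$. Since $X^{\tau+1}=0$, the state $\varphi_x[\theta+1]$ is supported on $\N_\tau(j)$. Over all $j$, collect the first $\theta$ samples into $\bGam$ and these terminal states into $F$. Then $P\bGam=I-z^{-\theta}F$, both $\bGam$ and $F$ have range $\tau$, and $\bGam$ has the required offsets. Take $K=d_0$. Since $z^{-\theta}F$ has offset $0$, the first term of \eqref{eq:wait} has the required offsets and range $K\tau$. The second starts at time $K\theta+1$ and has range $d_0+K\tau=K\theta$, so it has offset $-1$.
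\end{proof}

\subsection{Limit Networks and Hidden Modes}

We next eliminate the radius from both tests. The construction follows the idea of limit operators \cite{rrs2004}.

\begin{definition}[Hidden modes and fronts]
Let $\F$ have a finite library. A finite or infinite network is a \emph{limit network} of $\F$ if each of its rooted balls, with its blocks, is isomorphic to a rooted ball of the same radius in a member of $\F$. A \emph{hidden wave} is a complex row vector $\psi\neq0$ on a limit network with
\begin{equation}\label{eq:wave}
\psi A=\lambda\psi,\qquad \psi B=0.
\end{equation}
The set of these $\lambda$, the \emph{hidden modes}, is $\Lambda(\F)$. A \emph{hidden front} at a node $j$ of a limit network is a row vector with $\psi_j\neq0$, $\psi A^{(j)}=\psi$, and $\psi_iB_i=0$ for all $i\neq j$.
\end{definition}

No decay or growth condition is placed on $\psi$. Each entry of $\psi A$ is a finite sum.

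\begin{lemma}\label{lem:limit}
Let $\F$ have a finite library.
\begin{enumerate}
\item[(a)] $r_\F(\lambda)=\infty$ if and only if $\lambda\in\Lambda(\F)$.
\item[(b)] $\tau_\F=\infty$ if and only if a limit network has a hidden front.
\item[(c)] If $\C\setminus\Lambda(\F)$ is uncountable, then $\Lambda(\F)$ is finite and $r_\F$ is bounded on $\C\setminus\Lambda(\F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\psi$ be a hidden wave with $\psi_j\neq0$. Multiplying \eqref{eq:test} by $\psi$ shows that the test fails at $j$ for every radius. Each ball around $j$ occurs in a member, so $r_\F(\lambda)=\infty$.

Conversely, suppose that for every $r$ the test of radius $r$ fails somewhere. Failure at one radius implies failure at all smaller radii, and there are finitely many types of rooted balls of each radius. K\H{o}nig's lemma gives nested balls whose union is a limit network, with the test failing at its root for every radius. Some coordinate vector at the root then lies outside the image of the finitely supported vectors under $P(\lambda)$. Choose a linear functional on finitely supported vectors that vanishes on this image but not on that coordinate vector. Its coefficients form a hidden wave.

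(b) The same argument applies to \eqref{eq:front}.

(c) By (a), the uncountable set $\C\setminus\Lambda(\F)$ is the union of the sets $\{r_\F\leq r\}$, so one of them is infinite. (This use of uncountability is familiar from algebra \cite{amitsur1956}.) For that $r$, Step~1 of the proof of Theorem~\ref{thm:local} gives a rational solution of \eqref{eq:test} for each of the finitely many ball types. Away from their finitely many poles, $r_\F\leq r$. Both claims now follow from (a).
\end{proof}

\section{Output-feedback Localizability by Separation}\label{sec:of}

The separated design of \cite{ky2022} can be suboptimal in cost. For feasibility, it loses only a factor of about two in the radius.

\begin{lemma}\label{lem:sep}
A stable solution of \eqref{eq:of} in $\s(c,d)$ contains state-feedback responses in $\s(c,d)$ for the network and its dual. Conversely, two such stable responses give a solution of \eqref{eq:of} in $\s(c,2d+1)$ with no additional poles.
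\end{lemma}

\begin{proof}
For the first claim, take $(\bPhi_{xx},\bPhi_{ux})$ and $(\bPhi_{xx}^\top,\bPhi_{xy}^\top)$. For the second, use Theorem~\ref{thm:sep}. The factor $zI-A$ has range $1$ and, since $c\geq1$, offset $1$. Adding ranges and offsets in \eqref{eq:sep} gives the claim.
\end{proof}

The first characterization allows arbitrary heterogeneous coefficients.

\begin{theorem}\label{thm:general}
A family $\F$ is localizable at a speed $c>1$ if and only if $r_\F$ and $r_{\F^\top}$ are bounded on $\{|\lambda|\geq1\}$. It is FIR-localizable at that speed if and only if they are bounded on $\C^*$. For $c=1$, both statements hold with the added condition that $\tau_\F$ and $\tau_{\F^\top}$ are finite.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sep} reduces each statement to state feedback for $\F$ and $\F^\top$. Necessity follows from Theorem~\ref{thm:local}(a) and the converse part of Theorem~\ref{thm:delay}. For sufficiency, apply Theorem~\ref{thm:local}(b) with $\Omega=\{|\lambda|\geq1\}$ or $\Omega=\C^*$, and then Theorem~\ref{thm:delay}.
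\end{proof}

With a finite library, this becomes our main result.

\begin{theorem}[PBH test for localizability]\label{thm:main}
Let $\F$ have a finite library, and put $\Lambda=\Lambda(\F)\cup\Lambda(\F^\top)$.
\begin{enumerate}
\item[(a)] For $c>1$, $\F$ is localizable if and only if $\Lambda\subset\mathbb D$. It is FIR-localizable if and only if $\Lambda\subseteq\{0\}$.
\item[(b)] For $c=1$, both statements hold with the added condition that no limit network of $\F$ or $\F^\top$ has a hidden front.
\item[(c)] If $\F$ is localizable at speed $c$, then $\Lambda$ is finite. For some $d$, the closed-loop maps of all members can be chosen in $\s(c,d)$ with poles only in $\Lambda\cup\{0\}$, and with blocks drawn from one finite set of transfer matrices.
\item[(d)] For any choice of closed-loop maps with a common range, each $\lambda\in\Lambda$ is a closed-loop pole of some member.
\end{enumerate}
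\end{theorem}

\begin{proof}
Part (d) follows from Theorem~\ref{thm:local}(a), applied to $(\bPhi_{xx},\bPhi_{ux})$ and $(\bPhi_{xx}^\top,\bPhi_{xy}^\top)$, and Lemma~\ref{lem:limit}(a). It shows that the conditions on $\Lambda$ are necessary. The front condition is necessary by Theorem~\ref{thm:general} and Lemma~\ref{lem:limit}(b).

Suppose $\Lambda\subset\mathbb D$. By Lemma~\ref{lem:limit}(c), $\Lambda$ is finite, and $r_\F$ and $r_{\F^\top}$ are bounded on $\Omega=\C^*\setminus\Lambda$. This set is closed under conjugation because the plant is real. Theorem~\ref{thm:local}(b) gives responses of a common range with poles in $\Lambda\cup\{0\}$. Theorem~\ref{thm:delay}, together with Lemma~\ref{lem:limit}(b) when $c=1$, places them in a common $\s(c,d')$.

The conditions on block column $j$ depend only on the type of the ball $\N_{d'+1}(j)$. We may therefore use one solution for each of the finitely many types. Each block in \eqref{eq:sep} is a sum of boundedly many products of blocks from finite sets. Lemma~\ref{lem:sep} now gives (c) and the sufficiency in (a) and (b).
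\end{proof}

By (c), the squared $\mathcal H_2$ norm per node can be bounded independently of the network size whenever the test passes. By (c) and (d), the nonzero hidden modes are exactly the nonzero poles that localization forces.

The FIR relaxation is all or nothing. Suppose a network has one FIR solution $\bPhi^0$ in $\s(c,d)$, and let $\bPhi$ be any stable solution in that set. Let $q(1/z)$ be the least common denominator of $\bPhi$, and let $\pi_T$ be the degree-$T$ Taylor polynomial of $1/q$ in $1/z$. Then $\bPhi^0+\pi_Tq(\bPhi-\bPhi^0)$ is feasible and FIR, and it converges to $\bPhi$ in $\mathcal H_2$. So either the FIR costs converge to the infinite-horizon infimum, or every FIR problem is infeasible.

\section{Actuators and Sensors on Periodic Grids}\label{sec:grid}

Consider scalar subsystems on the nearest-neighbor grid $\Z^D$, with all data $L$-periodic in each coordinate and $L>4D$. The couplings $A_{ij}$ between neighbors are nonzero and otherwise arbitrary; in particular, they may be symmetric or all equal. Write $\alpha_j=A_{jj}$ for the self-loops. In the cell $V=(\Z/L\Z)^D$, a set $T$ of $m$ nodes is actuated ($B_j=1$), and $p$ nodes are sensed ($C_j=1$). Let $\F$ consist of the tori with sides $L,2L,3L,\ldots$ carrying these data.

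\subsection{Communication Faster than the Dynamics}

\begin{theorem}\label{thm:grid}
Fix any nonzero couplings and any placement. For generic self-loops, $\Lambda(\F)$ has finite complement if $m<D$, is a finite nonempty subset of $\C^*$ if $m=D$, and is empty if $m>D$. Consequently, at every speed $c>1$:
\begin{enumerate}
\item[(a)] if $\min(m,p)<D$, then $\F$ is not localizable;
\item[(b)] if $\min(m,p)=D$, then $\F$ is not FIR-localizable, and it is localizable exactly when the finite set $\Lambda$ lies in $\mathbb D$;
\item[(c)] if $\min(m,p)>D$, then $\F$ is FIR-localizable.
\end{enumerate}
\end{theorem}

Both outcomes in (b) occur, since scaling $A$ scales $\Lambda$. With collocated actuators and sensors, the self-loops on $T$ do not affect $\Lambda$, so the localizable case includes unstable plants. The radius may depend on $L$, but not on the number of cells.

We start with the Floquet reduction; see \cite{shipman2025}. A \emph{Bloch wave} is a hidden wave on $\Z^D$ with $\psi_{j+Le_l}=\zeta_l\psi_j$ for some $\zeta\in(\C^*)^D$. On the cell, it satisfies $\psi|_T=0$ and
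\begin{equation}\label{eq:bloch}
\sum_{i\sim j}\psi_i\,a_{ij}(\zeta)=(\lambda-\alpha_j)\psi_j,\qquad j\in V,
\end{equation}
where $a_{ij}(\zeta)\neq0$ is $A_{ij}$ times a monomial in $\zeta$.

Since $\Z^D$ is a limit network, a Bloch wave gives a hidden mode. If there is no Bloch wave at $\lambda$, the Laurent polynomial symbol of $P(\lambda)$ has full row rank on $(\C^*)^D$. By the Nullstellensatz, its maximal minors generate the unit ideal, so it has a Laurent polynomial right inverse. This inverse is periodic, has finite range, and descends to every torus, so $r_\F(\lambda)<\infty$. Hence $\Lambda(\F)$ is the set of $\lambda$ that admit a Bloch wave.

We will twice use an observation of Bondy \cite{bondy1972}. Suppose that for each of the $D$ directions, a set contains two points that differ in that coordinate only. One such pair per direction gives $D$ edges. They contain no cycle, because a coordinate cannot change exactly once around a cycle. The set therefore has at least $D+1$ points.

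A \emph{layer} is a subset of $V$ on which one coordinate is fixed.

\begin{lemma}\label{lem:rank}
Fix $\zeta$ and a partition $V=S\cup Z$ with $S\neq\emptyset$. If the linear equations
\begin{equation}\label{eq:bdry}
\sum_{i\in S,\ i\sim j}\psi_i\,a_{ij}(\zeta)=0,\qquad j\in Z,
\end{equation}
have a solution in $(\C^*)^S$, their rank is at least $\min(|Z|,D+1)$.
\end{lemma}

\begin{proof}
We may assume that $Z\neq\emptyset$ and that the rank is at most $D$. Let $S^\circ$ be the set of nodes of $S$ adjacent to $Z$. At most $D$ equations span the others, so $S^\circ$ lies among the neighbors of at most $D$ nodes. In each direction, it is thus covered by $D$ runs of three consecutive layers. Since $L>4D$, two consecutive layers miss it.

Choose coordinates in $\{1,\ldots,L\}$ so that these are layers $1$ and $L$ in every direction. Their union $\Sigma$ is connected and misses $S^\circ$, so $\Sigma\subseteq Z$ or $\Sigma\subseteq S$. In the first case, take $i\in S$ with the largest first coordinate. It is the only neighbor of $i+e_1$ in $S$, so \eqref{eq:bdry} gives $\psi_i=0$, a contradiction. Hence $\Sigma\subseteq S$.

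Choose $k=\min(|Z|,D+1)$ points of $Z$. We claim that there are a direction $l$ and a half-integer $h$ such that the rays from these points, parallel to $e_l$ and pointing away from the hyperplane $j_l=h$, are disjoint. If the points lie on distinct lines in some direction, take that direction and $h=1/2$. Otherwise Bondy's edges form a spanning tree on them. The first coordinate then takes just two values, and we take $l=1$ and $h$ between them.

On each ray, within the cube, let $j$ be the last point of $Z$ and $j'\in S$ the next point. Any neighbor $i\in Z$ of $j'$ other than $j$ satisfies $|i_l-h|>|j_l-h|$; wrapping around is excluded because $\Sigma\subseteq S$. Order the $k$ points $j$ by $|j_l-h|$. The submatrix with equations $j$ and unknowns $\psi_{j'}$ is then triangular with nonzero diagonal.
\end{proof}

In the next two lemmas, $\alpha$ ranges over $\C^V$, and $\psi$ is counted up to scaling.

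\begin{lemma}\label{lem:count}
For generic $\alpha$, there are no Bloch waves if $m>D$. If $m=D$, there are finitely many, and none has $\lambda=0$. If $m=D-1$, there are finitely many with $\lambda=0$.
\end{lemma}

\begin{proof}
Fix the support $S\subseteq V\setminus T$. By Lemma~\ref{lem:rank}, the pairs $(\psi,\zeta)$ satisfying \eqref{eq:bdry} form a variety $Y_S$ with
\[
\dim Y_S\leq|S|-1+D-\min(m,D+1).
\]
The remaining equations in \eqref{eq:bloch} express $\alpha|_S$ as a regular function on $Y_S\times\C$, or on $Y_S$ if $\lambda=0$. A map into $\C^S$ has empty generic fibers if its domain has dimension less than $|S|$, and finite generic fibers if the dimension is at most $|S|$. There are finitely many supports, so all claims follow.
\end{proof}

The same count with $\zeta$ fixed shows that, for $m\geq1$ and almost every real $\alpha$, no Bloch wave has roots of unity as its multipliers. Every torus in $\F$ is then controllable. The obstructions in Theorem~\ref{thm:grid} are thus invisible to the ordinary PBH test.

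\begin{lemma}\label{lem:exist}
For generic $\alpha$, a Bloch wave exists if $m=D$, and a Bloch wave with $\lambda=0$ exists if $m=D-1$.
\end{lemma}

\begin{proof}
We treat both cases together, with $\lambda$ unknown in the first and zero in the second. After one entry of $\psi$ is normalized, \eqref{eq:bloch} has $|V|$ equations in $|V|$ unknowns. If a square holomorphic system has an isolated zero, then every sufficiently small holomorphic perturbation has an isolated zero nearby \cite[Sec.~5.2]{gh1978}. It therefore suffices to find one $\alpha$ with an isolated solution. The set of $\alpha$ admitting a solution is constructible and then has interior, so it is generic.

We use induction on $D$. Let $D=1$. If $m=0$, the recurrence on $\Z$ has a two-dimensional solution space, and an eigenvector of the shift by $L$ is a Bloch wave. If $m=1$, take a left eigenvector of the tridiagonal block between consecutive actuators. Its end entries are nonzero, so the equation at the actuator determines $\zeta\in\C^*$. In both cases a solution exists for every $\alpha$.

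\emph{Step 1: a subnetwork.} Let $D\geq2$. Since $m\leq D$, Bondy's observation lets us assume that the actuators lie on distinct lines in direction $e_D$. Since $L>4D$, we can choose coordinates in $\{1,\ldots,L\}$ so that the first and last coordinates of every actuator lie in $\{2,\ldots,L-2\}$. Let $H$ be the layer $j_D=L$, and let $t$ be an actuator with the largest first coordinate.

Join each other actuator to $H$ by a \emph{vertical} segment in direction $e_D$. The endpoints form a set $T'\subset H$ of $m-1$ nodes. Join $t$ by a \emph{horizontal} segment in direction $e_1$ to the node $t^*$ with first coordinate $L$. Let $\ell$ be the closed line through $t^*$ in direction $e_D$. It meets $H$ at a node $q\notin T'$.

Let $W$ be the union of $H$, $\ell$ and the segments. For $j\notin W$, put $\alpha_j=1/\varepsilon$ and multiply equation $j$ by $\varepsilon$. At $\varepsilon=0$, this equation reads $\psi_j=0$. It suffices to find an isolated solution at $\varepsilon=0$, since it persists for small $\varepsilon\neq0$.

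\emph{Step 2: the segments carry zeros.} This is a zero-forcing argument, as in \cite{mzc2014}. Let $j\notin H$ lie on a vertical segment. Apart from $j+e_D$, its neighbors in $W$ can only be $t$ or nodes of vertical segments at height at most $j_D$. By induction on height, the equations at these nodes force $\psi=0$ on all vertical segments, including $T'$. The equations along the horizontal segment then force $\psi=0$ up to and including $t^*$. Conversely, these zeros satisfy all the equations just used. Only the equations on $H\cup\ell$ remain.

\emph{Step 3: eliminating $\ell$.} The set $\ell\setminus\{t^*,q\}$ consists of two nonempty arcs. Put $\alpha_j=\mu$ on both. For $\lambda$ in a bounded set and $\mu$ large, the arc equations determine $\psi$ on the arcs uniquely from $\psi_q$, $\lambda$ and $\zeta_D$. The equation at $t^*$ becomes
\begin{equation}\label{eq:phase}
\big(b_+(\lambda)+b_-(\lambda)\zeta_D^{-1}\big)\psi_q=0.
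\end{equation}
The functions $b_\pm$ are holomorphic and nowhere zero, because each is a signed product of couplings divided by the determinant of an arc.

The equations on $H$ are those of the $(D-1)$-dimensional problem with actuators $T'$, except that $\alpha_q$ is replaced by $\alpha_q+\sigma(\lambda)$. Here $\sigma$ is holomorphic and uniformly $O(1/\mu)$. It does not depend on $\zeta_D$, since the phases on entering and leaving an arc cancel.

Choose $\alpha|_H$ generic. By induction and Lemma~\ref{lem:count}, the problem on $H$ with $\sigma=0$ has an isolated solution. Lemma~\ref{lem:count} applied to $T'\cup\{q\}$ shows that $\psi_q\neq0$, so we normalize $\psi_q=1$. For large $\mu$, an isolated solution persists with $\sigma$ included. Equation \eqref{eq:phase} determines a unique $\zeta_D\in\C^*$, and the values on the arcs follow. This is the required isolated solution.
\end{proof}

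\begin{proof}[Proof of Theorem~\ref{thm:grid}]
A nonzero complex polynomial does not vanish identically on real vectors, so the lemmas apply to generic real $\alpha$. They give the claims for $m\geq D$.

For $m=D-1$, Lemma~\ref{lem:exist} gives a nonzero polynomial $f$ such that $f(\alpha)\neq0$ implies $0\in\Lambda(\F)$. Equation \eqref{eq:bloch} depends on $\alpha$ and $\lambda$ only through $\alpha-\lambda\mathbf 1$. If $f(\alpha)\neq0$, then $f(\alpha-\lambda\mathbf 1)\neq0$ for all but finitely many $\lambda$, and all of these are hidden modes. Removing actuators only enlarges $\Lambda(\F)$, which covers $m<D-1$.

The same statements hold for $\F^\top$ with $p$ in place of $m$. Theorem~\ref{thm:main} gives (a)--(c).
\end{proof}

\subsection{Communication at the Speed of the Dynamics}

At the speed $c=1$ used in \cite{ky2022}, a bounded number of actuators per cell no longer suffices.

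\begin{theorem}\label{thm:matched}
Let $D\geq2$ and $c=1$.
\begin{enumerate}
\item[(a)] If some axis-parallel line of $\Z^D$ has no actuator or no sensor, then $\F$ is not localizable.
\item[(b)] If every such line has both, then $\F$ is FIR-localizable for generic couplings and, given these, generic self-loops. The same holds for generic symmetric couplings.
\end{enumerate}
The least number of actuators per cell that meets every line is $L^{D-1}$.
\end{theorem}

\begin{proof}
(a) Take $j$ on an unactuated line in direction $e_l$. Put $\psi_j=1$, extend it along the ray from $j$ by $\psi_i=\psi_{i+e_l}A_{i+e_l,i}$, and set $\psi=0$ elsewhere. Each node of the ray other than $j$ has only one neighbor closer to $j$, so $\psi$ is a hidden front. Apply Theorem~\ref{thm:main}(b). Sensors are dual.

(b) The cell has $L^{D-1}$ disjoint lines in each direction, so $m,p\geq L^{D-1}>D$. The placement $\sum_l j_l\equiv0\pmod L$ attains this bound. By Theorem~\ref{thm:grid}, $\Lambda=\emptyset$ for generic self-loops. It remains to exclude hidden fronts, which do not involve the self-loops.

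It suffices to do so on $\Z^D$. By the functional argument in Lemma~\ref{lem:limit} and periodicity, the front test then passes on $\Z^D$ at one depth, hence on all large tori. Each of the finitely many other tori passes at a depth equal to its diameter.

Let $J$ be a nonempty set of signed unit vectors with distinct directions, and let $K_q$ be the cone of points $q+\sum_{e\in J}n_ee$ with integers $n_e\geq0$. A \emph{cone wave} is a nonzero $\psi$ on $K_q$ that vanishes at actuators and satisfies
\begin{equation}\label{eq:cone}
\psi_j=\sum_{e\in J}\psi_{j+e}A_{j+e,j}.
\end{equation}
A hidden front gives a cone wave. To see this, put its root at the origin and choose $q$ in its support with the most nonzero coordinates. The equation at the root shows that $q\neq0$. Let $J$ consist of the outward directions of those coordinates. All other outward neighbors of points of $K_q$ have more nonzero coordinates, so $\psi$ vanishes there.

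Take a cone wave with $k=|J|$ minimal. It cannot vanish on a subcone $K_{q'}$. Otherwise, walking from $q$ to $q'$, we find $i$ and $e\in J$ such that $\psi$ vanishes on $K_{i+e}$ but not on $K_i$. Its restriction to $K_i\setminus K_{i+e}$ is then a cone wave for $J\setminus\{e\}$ if $k>1$, and contradicts \eqref{eq:cone} if $k=1$.

Now regard \eqref{eq:cone} as a periodic system on the $k$-dimensional slice of $\Z^D$ containing the cone. If this system had no Bloch wave, the Nullstellensatz would give a right inverse of finite range, as above. That would force $\psi$ to vanish deep inside the cone. So a Bloch wave exists.

Let $S$ be its support in the cell of the slice. From a node of $S$, walk backward along each direction of $J$ until the first node outside $S$. Such a node exists because the line contains an actuator. This gives $k$ distinct nodes outside $S$, each with a forward neighbor in $S$.

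For fixed $(\psi,\zeta)$, equation \eqref{eq:cone} at each of these $k$ nodes, and at each node of $S$, is either unsolvable or a nontrivial affine condition on the couplings. Different equations involve disjoint sets of undirected edges. They therefore impose codimension at least $|S|+k$, with or without symmetry. The pair $(\psi,\zeta)$ has only $|S|-1+k$ parameters up to scaling. So the couplings that admit such a wave lie in a proper algebraic subset. Up to periodicity there are finitely many choices of $J$, slice and $S$. The dual is treated in the same way.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A Sparsely Actuated Chain}

The scalar chain simulated in \cite{ky2022} has $A_{ii}=-0.2$ and $A_{i,i\pm1}=0.6$. Let $\F$ consist of these chains of all lengths, with actuators and sensors only at the nodes $1,1+g,1+2g,\ldots$. Every member is controllable and observable, since node $1$ is equipped.

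The finite chains therefore have no hidden waves. The other limit networks are half-lines and the full line. A hidden wave on one of these cannot vanish at two consecutive nodes. Between two consecutive actuators, it is thus an eigenvector of a tridiagonal Toeplitz matrix of size $g-1$. Conversely, $\psi_i=\sin(\pi k(i-1)/g)$ is a hidden wave on the line for $1\leq k\leq g-1$. Hence
\[
\Lambda=\{-0.2+1.2\cos(\pi k/g):1\leq k\leq g-1\}.
\]
Every infinite ray meets an actuator and a sensor, so there are no hidden fronts. Theorem~\ref{thm:main} gives the following answers at every speed $c\geq1$.

\begin{center}
\begin{tabular}{c|c|c|c}
$g$ & $\Lambda$ & FIR & infinite horizon\\\hline
$1$ & $\emptyset$ & yes & yes\\
$2$ & $\{-0.2\}$ & no & yes\\
$3$ & $\{0.4,-0.8\}$ & no & yes\\
$\geq4$ & $\min\Lambda<-1$ & no & no
\end{tabular}
\end{center}

For $g=2$ and $g=3$, no fixed radius makes the FIR problem feasible for all lengths, however long the horizon. The infinite-horizon formulation is thus needed even for controllable and observable plants.

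If the gaps instead alternate between two coprime integers, such as $100$ and $101$, the two Toeplitz blocks have no common eigenvalue. Then $\Lambda=\emptyset$, and this much sparser placement is FIR-localizable.

\subsection{The Radius in Theorem~\ref{thm:local} Must Be Enlarged}\label{sec:sharp}

Take a path of $K$ nodes. Node $i$ has state basis $g_i,f_{i,1},\ldots,f_{i,K}$, with
\[
Ag_i=g_i+g_{i-1},\qquad Af_{i,k}=f_{i,k}+f_{i,k+1},
\]
where $g_0=f_{i,K+1}=0$. Node $i$ has an input along $g_i-f_{i,1}$, and node $K$ has a second input along $g_K$.

The local test passes at radius $1$ for every $\lambda$. For $\lambda\neq1$, the matrix $\lambda I-A$ is invertible on the span of $f_{i,1},\ldots,f_{i,K}$, and the input then supplies $g_i$. For $\lambda=1$, use $g_i=(A-I)g_{i+1}$ for $i<K$, $f_{i,k+1}=(A-I)f_{i,k}$, and the inputs. We may take $\nu=5(K+1)$.

Define a linear map $\pi$ into $\C[z]/(z-1)^K$ by
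\[
\pi(g_i)=(z-1)^{K-i},\qquad \pi(f_{i,k})=(z-1)^{K-i+k-1}.
\]
Then $\pi(Ax)=z\pi(x)$, and $\pi$ annihilates every input direction except $g_K$. If $x(0)=g_1$ and that input is never used, then $\pi(x(t))=(z-1)^{K-1}\neq0$ for all $t$. Every stable response must therefore reach distance $K-1$. So for $r=1$, the linear dependence on $\nu$ in Theorem~\ref{thm:local}(b) is optimal up to a constant.

\end{document}
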